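# A Short Interpolation Proof of the Convergence Rates of Dual-Inertial Bregman Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** K. Chen recently proved that the dual-inertial (DI) Bregman method has last-iterate rate $O((1+\log N)/N^2)$ under bounded one-sided directional curvature, and rate $O(N^{-2})$ under an additional summability condition. We give a short proof with the same constants and a weaker regularity hypothesis. The distance terms in the usual FISTA inequality turn out to be values of interpolating parabolas, and Rolle's theorem compares consecutive ones. The same inequality reduces the local theory of Chen's restart safeguard to one lemma, which gives both finite restart and eventual linear convergence. We also recover the global bounds for both of Chen's safeguards.

## 1 Introduction

Consider the convex problem
$$\min_{x\in\operatorname{dom}\omega}F(x),\qquad F=f+h,$$
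where $f$ is smooth relative to a Legendre kernel $\omega$. Write
$$T_t(x,z)=\nabla\omega^*\big((1-t)\nabla\omega(x)+t\nabla\omega(z)\big),$$
and let $P_\lambda$ be the Bregman proximal gradient map. The DI method of Chen [1] is
$$w_k=T_{\theta_k}(x_k,z_k),\qquad x_{k+1}=P_\lambda(w_k),\qquad z_{k+1}=T_{1/\theta_k}(x_k,x_{k+1}).$$
Its main rate theorem [1, Theorem 4.5] bounds the objective gap in terms of third derivatives of $\omega^*$ along the trajectory. We prove that theorem by polynomial interpolation on the dual line through $x_{k-1},x_k,w_k,z_k$.

### 1.1 Background and Related Work

Under relative smoothness, the Bregman proximal gradient method has rate $O(N^{-1})$ [2], and no Bregman first-order method does better in general [3]. Hanzely et al. [4] obtain acceleration from triangle scaling. Yamashita et al. [5] use an acceptance test instead, for a method that couples its iterates in primal coordinates.

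The only earlier proof of the DI theorem that we know is in [1]. It establishes an energy balance with an interpolation defect and converts that defect into a drift by means of a connection correction. It then represents the drift as an integral against a piecewise quadratic Peano kernel, whose sign and mass are computed. The local results in [1] use two further Lyapunov analyses, one for small energy and one for the final epoch.

Our tools are classical: the three-point inequality [2, 6], the FISTA weighting of two copies of it [7], and the recurrence and mean value property of divided differences [8]. We prove the forms we need. In Euclidean geometry, Bao et al. [9] obtain linear convergence of unrestarted FISTA by bounding the energy by its one-step decrease. Section 5 uses this idea, as does [1].

### 1.2 Contributions and Organization

The algorithms and rates are due to [1]. Our contribution is two simpler arguments.

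1. The main theorem follows from the weighted three-point inequality and one application of Hermite interpolation (Lemma 4.1). No defect identity, kernel or integration is needed. The argument uses only first derivatives of $\omega^*$, so it also covers the $C^2$ case that [1] proves separately.
2. One comparison with a fixed Euclidean energy (Lemma 5.2) replaces both local analyses.

| Result | In [1] | Here |
|---|---|---|
| DI under one-sided or monotone curvature | Theorem 4.5, Corollary A.1 | Theorem 4.2 |
| Restart safeguard: global rate | Theorem 5.3 | Theorem 5.1 |
| Finite restart and linear convergence | Corollary 5.4, Theorem 5.5, Corollary 5.6 | Theorem 5.3 |
| Non-restarting safeguard | Theorem 6.2 | Theorem 6.1 |

Sections 2 and 3 set up the method, and Section 4 proves the main theorem. Sections 5 and 6 treat the safeguards. Their counts of epochs, restarts and substeps follow [1] and are included for completeness. No result of [1] is assumed.

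## 2 Preliminaries

### 2.1 Bregman Geometry

**Assumption 1.** The kernel $\omega$ is a closed, proper, supercoercive Legendre function on $\mathbb R^n$.

Put $C=\operatorname{int}\operatorname{dom}\omega$ and $H=\omega^*$. Then $H$ is finite and $C^1$, and $\nabla H:\mathbb R^n\to C$ inverts $\nabla\omega$ [10, Theorem 26.5]. Write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ and $D=D_\omega$. For $y\in\operatorname{dom}\omega$, $x,w\in C$ and $b\in\mathbb R^n$, the definitions give
$$D(y,\nabla H(b))=H(b)-\langle y,b\rangle+\omega(y),\tag{1}$$
$$D(y,w)-D(y,x)=D(x,w)+\langle\nabla\omega(x)-\nabla\omega(w),y-x\rangle.\tag{2}$$

### 2.2 Objective Assumptions and the Proximal Step

**Assumption 2.** Both $F=f+h$ and $h$ are closed, proper and convex, and $\operatorname{dom}F$ meets $C$. On $C$, the function $f$ is finite and differentiable with $0\le D_f\le LD$. The problem has a solution $x^*\in\operatorname{dom}F\cap\operatorname{dom}\omega$, possibly outside $C$.

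Both assumptions hold throughout. We put $\phi=F-F(x^*)$ and fix $\lambda>0$ with $\sigma:=1-\lambda L\ge0$.

The function $\omega+\lambda h$ is supercoercive and essentially strictly convex, and its subdifferential is empty outside $C$. Its conjugate is therefore finite and $C^1$ [10, Theorems 23.8, 25.5 and 26.3]. Hence
$$\begin{aligned}P_\lambda(w)&:=\arg\min_y\{\langle\nabla f(w),y\rangle+h(y)+\lambda^{-1}D(y,w)\}\\&\phantom{:}=\nabla(\omega+\lambda h)^*\big(\nabla\omega(w)-\lambda\nabla f(w)\big)\end{aligned}$$
maps $C$ continuously into $C\cap\operatorname{dom}F$.

**Lemma 2.1 (Three-point inequality).** Let $w\in C$ and $x^+=P_\lambda(w)$. Set $g=(\nabla\omega(w)-\nabla\omega(x^+))/\lambda$ and
$$e(y)=F(y)-F(x^+)-\langle g,y-x^+\rangle+D_f(x^+,w),\qquad \delta=D(x^+,w)-\lambda D_f(x^+,w).$$
For every $y\in\operatorname{dom}F\cap\operatorname{dom}\omega$,
$$\lambda[F(x^+)-F(y)+e(y)]+\delta=D(y,w)-D(y,x^+),\tag{3}$$
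where $e(y)\ge0$ and $\delta\ge\sigma D(x^+,w)$.

*Proof.* Identity (3) restates (2), and the bound on $\delta$ follows from $D_f\le LD$. By optimality, $\xi=g-\nabla f(w)\in\partial h(x^+)$. So for $y\in C$,
$$e(y)=D_f(y,w)+h(y)-h(x^+)-\langle\xi,y-x^+\rangle\ge0.$$
For a boundary point $y$ and $0<t<1$, convexity gives $0\le e((1-t)y+tx^+)\le(1-t)e(y)+te(x^+)$. Let $t\downarrow0$. ∎

## 3 Dual-Inertial Bregman Methods

### 3.1 The DI Step

A *state* is a triple $(A,x,z)$ with $A\ge0$, $x\in C\cap\operatorname{dom}F$ and $z\in C$. Its *energy* is
$$E=E(A,x,z)=A\phi(x)+D(x^*,z).$$
The DI step determines $\theta\in(0,1]$ and the next state $(A^+,x^+,z^+)$ by
$$A=(1-\theta)A^+,\quad A^+\theta^2=\lambda,\quad w=T_\theta(x,z),\quad x^+=P_\lambda(w),\quad z^+=T_{1/\theta}(x,x^+).$$
Put $a=A^+-A=\lambda/\theta$. Let $u,s,v,u^+,s^+$ be the images of $x,z,w,x^+,z^+$ under $\nabla\omega$. Then
$$v=(1-\theta)u+\theta s,\qquad u^+=v-\lambda g=(1-\theta)u+\theta s^+,\qquad s^+=s-ag.\tag{4}$$

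The DI method iterates this step from $A_1>0$ and $x_1=z_1$. The numbers $t_k=\sqrt{A_k/\lambda}$ satisfy
$$1/\theta_k=t_{k+1}=\tfrac12\Big(1+\sqrt{1+4t_k^2}\Big)\in[t_k+\tfrac12,\;t_k+1].$$
Thus $A_k=\Theta(k^2)$, and $\theta_k=\Theta(1/k)$ is decreasing and less than $1$. When $A_1=\lambda$,
$$A_k\ge\lambda(k+1)^2/4,\qquad \theta_k\ge1/(k+1).\tag{5}$$

### 3.2 The Weighted Three-Point Inequality

As in FISTA, add (3) at $y=x$ and at $y=x^*$, with weights $A/\lambda=(1-\theta)/\theta^2$ and $a/\lambda=1/\theta$. This gives
$$A^+\phi(x^+)+\Pi_\theta(x,x^+)+\big[\theta^{-2}\delta+Ae(x)+ae(x^*)\big]=A\phi(x)+\Pi_\theta(x,w),\tag{6}$$
where the three terms in brackets are nonnegative and
$$\Pi_\theta(x,y)=\frac{1-\theta}{\theta^2}D(x,y)+\frac1\theta D(x^*,y)-\frac{1-\theta}{\theta}D(x^*,x).$$
The last term of $\Pi_\theta$ does not depend on $y$ and has been added to both sides of (6). With it,
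$$\Pi_\theta(x,x)=D(x^*,x),\qquad \Pi_1(x,z)=D(x^*,z).\tag{7}$$

## 4 Interpolation and Convergence Rates

To telescope (6), we must compare $\Pi_{\theta_k}(x_k,w_k)$ with $\Pi_{\theta_{k-1}}(x_{k-1},x_k)$. For $0<p<1$ and $0<q\le1$, put
$$r=p+q(1-p),\qquad I(p,q)=\frac{p(1-p)+r(1-p)^2}{6}.$$
Expanding gives $I(p,q)=\frac{1-p}{6}[p(2-p)+q(1-p)^2]$, the constant of [1].

**Lemma 4.1.** Let $u,d\in\mathbb R^n$ and $y_t=\nabla H(u+td)$. If $t\mapsto\langle y_t,d\rangle-\eta t^2/2$ is concave on $[0,1]$, then
$$\Pi_q(y_p,y_r)-\Pi_p(y_0,y_p)\le I(p,q)\,\eta.$$

*Proof.* Let $\psi(t)=D(x^*,y_t)$. By (1) and (2),
$$\psi'(t)=\langle y_t-x^*,d\rangle,\qquad \psi(\beta)=\psi(\alpha)+(\beta-\alpha)\psi'(\alpha)+D(y_\alpha,y_\beta).$$
Let $\pi_{\alpha,\beta,\gamma}$ be the polynomial of degree at most two that interpolates $\psi$ at $\alpha,\beta,\gamma$. At a repeated node, the derivative is matched too. If $\beta-\alpha=\theta(1-\alpha)>0$, substituting for $\psi(\beta)$ in the definition of $\Pi_\theta$ gives
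$$\Pi_\theta(y_\alpha,y_\beta)=\psi(\alpha)+(1-\alpha)\psi'(\alpha)+\Big(\frac{1-\alpha}{\beta-\alpha}\Big)^2D(y_\alpha,y_\beta)=\pi_{\alpha,\alpha,\beta}(1).$$
So we must bound $\pi_{p,p,r}(1)-\pi_{0,0,p}(1)$. We exchange one node at a time, passing through $\pi_{0,p,p}$.

Let $(\tau_0,\tau_1,\tau_2,\tau_3)$ be $(0,0,p,p)$ or $(0,p,p,r)$, and let $\chi(t)=\kappa t^3+\cdots$ be the cubic interpolant of $\psi$ at these nodes. By Rolle's theorem, $\psi'-\chi'$ has three distinct zeros in $[0,1]$, so it is not strictly concave. Since $\psi'-\eta t^2/2$ is concave, this forces $\kappa\le\eta/6$.

The quadratic interpolant at three of the nodes is $\chi(t)-\kappa\prod(t-\tau_i)$, with the product taken over those three. Therefore
$$\pi_{\tau_1,\tau_2,\tau_3}(1)-\pi_{\tau_0,\tau_1,\tau_2}(1)=\kappa(\tau_3-\tau_0)(1-\tau_1)(1-\tau_2).$$
This is at most $p(1-p)\eta/6$ for the first list and at most $r(1-p)^2\eta/6$ for the second. Add the two bounds. ∎

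**Theorem 4.2 (Main theorem).** Run DI with $\lambda L\le1$. For $k\ge2$, put $d_k=s_k-u_{k-1}$, and let $\eta_k\ge0$ be such that
$$t\mapsto\langle\nabla H(u_{k-1}+td_k),d_k\rangle-\eta_kt^2/2\quad\text{is concave on }[0,1].\tag{8}$$
Set $Q_k=\sigma\theta_k^{-2}D(x_{k+1},w_k)$. Then, for $N\ge2$,
$$E_N+\sum_{k=1}^{N-1}Q_k\le E_1+\sum_{k=2}^{N-1}I(\theta_{k-1},\theta_k)\eta_k+\frac{1-\theta_{N-1}}6\eta_N.\tag{9}$$
If $(\eta_k)$ is bounded, then $\phi(x_N)=O((1+\log N)/N^2)$. If also $\sum_k\theta_{k-1}\eta_k<\infty$, then $\phi(x_N)=O(N^{-2})$.

*Proof.* Let $\Phi_k=A_k\phi(x_k)+\Pi_{\theta_k}(x_k,w_k)$. Since $w_1=x_1=z_1$, (7) gives $\Phi_1=E_1$.

Fix $k\ge2$, and put $p=\theta_{k-1}$ and $y_t=\nabla H(u_{k-1}+td_k)$. By (4), $y_0=x_{k-1}$, $y_p=x_k$ and $y_r=T_q(x_k,z_k)$. Thus (6) at step $k-1$ and Lemma 4.1 give
$$A_k\phi(x_k)+\Pi_q\big(x_k,T_q(x_k,z_k)\big)+Q_{k-1}\le\Phi_{k-1}+I(\theta_{k-1},q)\eta_k.$$
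The first two terms sum to $\Phi_k$ when $q=\theta_k$, and to $E_k$ when $q=1$. Take $q=\theta_k$ for $2\le k<N$ and $q=1$ for $k=N$, and sum. As $I(p,1)=(1-p)/6$, the result is (9).

The rates follow from $A_N\phi(x_N)\le E_N$ and $I(\theta_{k-1},\theta_k)\le\theta_{k-1}/2=O(1/k)$. ∎

**Remark 1.** If $H$ is $C^3$ near $[u_{k-1},s_k]$, differentiating twice shows that (8) holds with
$$\eta_k=\sup_{0\le t\le1}\big[\nabla^3H(u_{k-1}+td_k)[d_k,d_k,d_k]\big]_+.$$
With this choice, Theorem 4.2 is exactly [1, Theorem 4.5]. If $H$ is only $C^2$ and $d_k^\top\nabla^2H(u_{k-1}+td_k)d_k$ is nonincreasing in $t$, then (8) holds with $\eta_k=0$. This gives the bound $E_N\le E_1$ of [1, Corollary A.1].

The quantity $\Phi_k$ equals the corrected energy of [1]. Here it is read directly from the FISTA inequality, so no correction has to be constructed.

## 5 Restart-Based Safeguard

### 5.1 Acceptance Test and Global Bounds

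Following [1], accept a DI step when the margin
$$\mathcal M=D(z^+,z)+A[F(x)-F(x^+)]+a\big[\langle g,z^+-x^+\rangle-D_f(x^+,w)\big]$$
is nonnegative. By (2) and (4), $D(x^*,z)-D(x^*,z^+)=D(z^+,z)+a\langle g,z^+-x^*\rangle$. The definition of $e$ then gives
$$E-E^+=\mathcal M+ae(x^*)\ge\mathcal M.\tag{10}$$
When $A=0$, the point $x$ plays no role, and the next state is $(\lambda,P_\lambda(z),P_\lambda(z))$. Such a step is always accepted, because
$$\mathcal M=\delta\ge\sigma D(P_\lambda(z),z).\tag{11}$$

The safeguarded method S-DI starts with $A=0$ and $z=c_1\in C$. It moves to the next state after an accepted step. After a rejected step, it keeps $z$ and resets $A$ to $0$, which begins a new *epoch*. Let $c_i$ be the value of $z$ at the start of epoch $i$, and put $D_0=D(x^*,c_1)$. From now on $A_1=\lambda$.

**Theorem 5.1.** Suppose the first $T$ proximal calls of S-DI form $K$ nonempty epochs, with $\ell_1,\dots,\ell_K$ accepted steps. Then the best accepted point $\widehat x_T$ satisfies
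$$\phi(\widehat x_T)\le\frac{D_0}{\sum_iA_{\ell_i}}\le\min\Big\{\frac{2D_0}{\lambda T},\frac{4D_0K}{\lambda T^2}\Big\}.$$

*Proof.* The energy starts at $D_0$, and accepted steps do not increase it. Resetting $A$ at the end of epoch $i$, including the last, lowers it by at least $A_{\ell_i}\phi(\widehat x_T)$. Since $E\ge0$, the first inequality follows. Also $\ell_i\ge1$ and $\sum_i(\ell_i+1)\ge T$, so $\sum_i(\ell_i+1)^2\ge\max\{2T,T^2/K\}$. Now use (5). ∎

### 5.2 Finite Restart and Eventual Linear Convergence

This subsection uses the local hypotheses of [1].

**Assumption 3.** We have $\lambda L<1$ and $x^*\in C$. Near $x^*$, the kernel is $C^2$ with positive definite Hessian, and $\phi(y)\ge\frac m2\|y-x^*\|^2$ for some $m>0$.

Then $H$ is $C^2$ near $u^*=\nabla\omega(x^*)$, and $|b|^2=b^\top\nabla^2H(u^*)b$ defines a Euclidean norm. By (1) and Taylor's formula,
$$D(\nabla H(b),\nabla H(b'))=(\tfrac12+o(1))|b-b'|^2\qquad(b,b'\to u^*).\tag{12}$$
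The convex functions $\phi$ and $D(x^*,\nabla H(\cdot))$ thus grow quadratically near their minimizers. By convexity their sublevel sets are bounded, and as $R\to0$ the sublevel sets at height $R^2$ lie within $O(R)$ of $x^*$ and $u^*$, respectively.

Define the Euclidean energy
$$W=A\phi(x)+\tfrac12|s-u^*|^2.$$

**Lemma 5.2.** Under Assumption 3, there are $\gamma\in(0,1)$ and $\varepsilon,\varepsilon_*>0$ such that every DI step with $A\ge\lambda$ satisfies:

1. if $W\le\varepsilon A$, then $W^+\le(1-\gamma)W$;
2. if $E\le\varepsilon_*$, then $\mathcal M\ge\gamma E$.

*Proof.* Put $R=\theta\sqrt W$ and $G=\theta^{-2}\delta+Ae(x)$. Since $A\ge\lambda$, we have $\theta\le2/3$ and $\lambda/3\le A\theta^2\le\lambda$. So $R^2$ is comparable to $W/A$. The estimates below hold as $R\to0$, uniformly in the state.

*Euclidean form of (6).* From $\phi(x)\le W/A$ we get $u-u^*=O(R)$, and then $v-u^*=O(R)$ by (4). Taking $y=x^*$ in (3) gives $D(x^*,x^+)\le D(x^*,w)=O(R^2)$, so $u^+-u^*=O(R)$ as well.

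By (12), replacing each divergence in the two $\Pi_\theta$ terms of (6) by half a squared norm costs $\theta^{-2}o(R^2)=o(W)$. Moreover,
$$\frac{1-\theta}{\theta^2}|v-u|^2+\frac1\theta|v-u^*|^2-\frac{1-\theta}\theta|u-u^*|^2=|s-u^*|^2,$$
and the same identity holds with $(u^+,s^+)$ in place of $(v,s)$. Hence
$$W-W^+=G+ae(x^*)+o(W).\tag{13}$$

*Lower bound on $G$.* We use Young's inequality as in [1, Appendix B.1]. For $y$ near $x^*$,
$$\phi(y)=e(y)-e(x^*)+\langle g,y-x^*\rangle\le e(y)+\|g\|^2/m+\phi(y)/2.\tag{14}$$
Now $e(x)\le G/A$ and $D(x^+,w)\le\theta^2G/\sigma$. Also $e(x^+)\le LD(x^+,w)$, and $\|g\|^2=O(D(x^+,w))$ by (12). Applying (14) at $x$ and $x^+$ shows that $\phi(x)$ and $\phi(x^+)$ are $O(\theta^2G)$. By quadratic growth, so are $|u-u^*|^2$ and $|u^+-u^*|^2$. Since
$$\theta(s-u^*)=\lambda g+(u^+-u^*)-(1-\theta)(u-u^*),$$
we obtain $\theta^2W=O(\theta^2G)$. Thus $G\ge2\gamma W$ for a fixed $\gamma\in(0,1)$ and all small $R$. With (13), this proves part 1.

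*The margin.* As $E\to0$, we have $s\to u^*$, so $E=(1+o(1))W$ and $R\to0$. Furthermore $s^+-s=(u^+-v)/\theta=O(\sqrt W)$, so (12) gives $E^+=W^++o(W)$. Comparing (10) with (13) yields $\mathcal M=G+o(W)$, which proves part 2. ∎

**Theorem 5.3.** Under Assumption 3, S-DI has the following properties, with $\rho=1-\gamma$.

1. Once an accepted state has $E\le\varepsilon_*$, every later step is accepted and satisfies $E^+\le\rho E$.
2. At most $\overline R$ steps are rejected. Here $\overline R=0$ if $D_0\le\varepsilon_*$, and otherwise $\overline R=\lfloor D_0/(\sigma d_{\min})\rfloor$, where
$$d_{\min}=\min\{D(P_\lambda(c),c):c\in C,\ \varepsilon_*\le D(x^*,c)\le D_0\}>0.$$
In particular, $\phi(\widehat x_T)\le4D_0(\overline R+1)/(\lambda T^2)$.
3. Index the states of the final epoch by $j$. There is $j_0$ such that, for $j\ge j_0$,
$$\tfrac\lambda4(j+1)^2\phi(x_j)\le A_j\phi(x_j)\le E_j\le E_{j_0}\rho^{j-j_0}.$$

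*Proof.* Part 1 follows by induction from Lemma 5.2(2) and (10).

For part 2, the set defining $d_{\min}$ is compact, being the image under $\nabla H$ of a closed bounded set. It contains no fixed point of $P_\lambda$, since (3) gives $\phi(c)\le0$, and hence $c=x^*$, at such a point. So $d_{\min}>0$ by continuity. If epoch $i$ ends in a rejection, then $D(x^*,c_i)>\varepsilon_*$ by part 1, while (10) and (11) give
$$D(x^*,c_{i+1})\le D(x^*,c_i)-\sigma D(P_\lambda(c_i),c_i).$$
Each rejection therefore lowers $D(x^*,c_i)\in[0,D_0]$ by at least $\sigma d_{\min}$. This proves the count, and Theorem 5.1 gives the rate.

In the final epoch $E_j\le D_0$, so $s_j$ and $W_j$ are bounded, whereas $A_j\to\infty$. Lemma 5.2(1) then applies for all large $j$ and gives $W_j\to0$. Hence $E_j\to0$, and part 3 follows from part 1 and (5). ∎

## 6 Non-Restarting Safeguard

The method DI-FS of [1] starts from $x_1=z_1=P_\lambda(c_1)$ and never resets the weights $A_k$. If the DI step from $(A_k,x_k,z_k)$ is accepted, it supplies the next state. Otherwise, set $(y,\zeta)=(x_k,z_k)$ and $\alpha=\max\{\theta_k,1/2\}$, and repeat the following.

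- Try the DI step from $(B,y,\zeta)$, where $B=\alpha(\alpha-\theta_k)A_{k+1}\le A_k$. This step has parameter $\theta_k/\alpha$ and weight increment $b=\alpha(A_{k+1}-A_k)$.
- If it is accepted, replace $\zeta$ by $z^+$, and replace $y$ by $x^+$ if $F(x^+)<F(y)$.
- If it is rejected, replace $\alpha$ by $\max\{\theta_k,\alpha/2\}$.

Once the accepted values of $\alpha$ sum to at least $1$, set $(x_{k+1},z_{k+1})=(y,\zeta)$. Let $J_N$ be the number of proximal calls used to reach $x_N$.

**Theorem 6.1.** Every inner loop terminates, $J_N\le N^2$, and $E_1\le D_0$. For $J_N\le T<J_{N+1}$,
$$\phi(x_N)\le\frac{E_1}{A_N}\le\frac{4E_1}{\lambda(N+1)^2}\le\frac{4E_1}{\lambda T}.$$
If $J_k\le(1+\bar c)k$ for all $k$, then also $\phi(x_N)\le4(1+\bar c)^2E_1/(\lambda T^2)$.

*Proof.* A trial with $\alpha=\theta_k$ has $B=0$ and is accepted by (11). As $\theta_k\ge1/(k+1)\ge2^{-k}$, update $k$ has at most $k$ rejections and $k+1$ acceptances. Hence $J_N\le1+\sum_{k=1}^{N-1}(2k+1)=N^2$.

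Suppose an accepted substep changes $(y,\zeta)$ to $(y',\zeta')$. By (10),
$$E(A+b,y',\zeta')\le E(A,y,\zeta)$$
holds for $A=B$. Since $\phi(y')\le\phi(y)$, it holds for every $A\ge B$. Chain these inequalities starting from $A=A_k$. The final weight is at least $A_{k+1}$, so $E_{k+1}\le E_k$.

For an accepted outer step, (10) gives $E_{k+1}\le E_k$ directly, and it also gives $E_1\le D_0$. The bounds now follow from $A_N\phi(x_N)\le E_1$, (5) and $T<J_{N+1}$. ∎

## 7 Conclusion

The DI rate theorem follows from the FISTA inequality once its distance terms are read as interpolating parabolas. Each iteration exchanges two interpolation nodes, and the cost of these exchanges is the constant $I(p,q)$. Near an interior minimizer, the same inequality is Euclidean up to a small relative error, which gives finite restart and linear convergence. We have not revisited the supplementary results of [1], such as those on weak sharpness and quadratic objectives.

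## References

1. K. Chen. Dual-inertial Bregman methods with energy-based safeguarding. arXiv preprint, October 2026.
2. H. H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.* 42 (2017), 330–348.
3. R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Math. Program.* 194 (2022), 41–83.
4. F. Hanzely, P. Richtárik, L. Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. *Comput. Optim. Appl.* 79 (2021), 405–440.
5. Y. Yamashita, S. Takahashi, A. Takeda. Accelerated Bregman proximal gradient methods from dual geometric perspectives. arXiv:2609.34773 (2026).
6. G. Chen, M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* 3 (1993), 538–543.
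7. A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2 (2009), 183–202.
8. C. de Boor. Divided differences. *Surv. Approx. Theory* 1 (2005), 46–69.
9. C. Bao, L. Chen, J. Li. The global R-linear convergence of Nesterov's accelerated gradient method with unknown strongly convex parameter. arXiv:2308.14080 (2023).
10. R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.
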